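# An Almost Linear Cardinality Bound for Persistence Diagrams in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the exponent of growth of the number of voids in the Vietoris–Rips persistence diagram of a three-dimensional point cloud. For any $n$ points in $\mathbb R^3$, the 2-dim diagram has at most $n^{1+o(1)}$ points. The best previous bound was quadratic, and only $o(n^2)$ was known for the number of voids present at a single scale. The result requires no assumption of randomness, separation or general position. It fails in $\mathbb R^4$, where we construct point clouds with order $n^{4/3}$ voids. As a consequence, we classify the homological and ambient dimensions in which the cardinality of Vietoris–Rips diagrams is always almost linear.

## 1. Introduction

An atomic neighborhood is a finite point cloud in $\mathbb R^3$, and its persistence diagrams record its connected components, holes and voids. Maroulas, Micucci and Spannaus [12] found that the cardinalities of such diagrams help to distinguish crystal structures in noisy and sparse data. Their classifier uses the $d_p^c$ distance, which charges a fixed penalty for each unmatched point of a diagram, however short-lived the feature may be. They were thus led to ask how the cardinality of a diagram depends on the number $n$ of atoms. They proved a cubic bound for 1-dim holes and estimated the actual dependence by regression. Voids, which motivate their comparison of body-centered and face-centered cubic cells, were left uncounted.

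The number of 1-dim holes in the diagram is in fact $O(n)$, as shown by Schweinhart [14]. Voids are much less understood. Goff [9] proved that the second Betti number of a single Vietoris–Rips complex is $O(n)$ in the plane and $o(n^2)$ in every fixed dimension, and that it can have order $n^{3/2}$ in $\mathbb R^5$. For the whole 2-dim diagram, a bound of $O(n^2)$ follows from the study of lunes by Koyama, Mémoli, Robins and Turner [11]. To our knowledge, these have remained the best upper bounds in $\mathbb R^3$. Related complexes do have many voids. A Čech complex in $\mathbb R^3$ can have order $n^2$ of them [6], and a general flag complex can have order $n^3$ [2].

In this work, we show that the entire Vietoris–Rips filtration of a point cloud in $\mathbb R^3$ creates at most $n^{1+o(1)}$ voids. As in [9], we cut space into small cubes and examine interactions among two or three clusters of points. Three clusters produce only $O(n\log n)$ voids. If two clusters produced $n^{1+\varepsilon}$ voids, they would contain a certain forest of edges whose existence is ruled out by the curvature of the sphere.

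Our forest lemma is a metric counterpart of the theorem of Gishboliner and Li [8] that large ordered bipartite graphs with $n^{1+\varepsilon}$ edges contain any fixed ordered forest; see [10] for earlier subdivision arguments. We need control of distances as well as order, so a full proof is included.

This work makes three contributions:

1. An $n^{1+o(1)}$ bound on the cardinality of 2-dim diagrams in $\mathbb R^3$. The exponent is optimal.
2. A construction with order $n^{4/3}$ voids in $\mathbb R^4$, which completes the classification of the cases of almost linear growth.
3. An $n^{k-1+o(1)}$ bound on the $k$-th Betti number in $\mathbb R^3$ for every $k\ge2$, replacing the bound $o(n^k)$ of [9].

Section 2 gives the background and reduces the problem to counting pairs of points. Section 3 proves the cardinality bound, Section 4 gives the classification, and Section 5 concludes.

## 2. Persistent Homology Background

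Homology has coefficients in an arbitrary field, and $\beta_k$ denotes the $k$-th Betti number.

**Definition 1.** For a finite set $A\subset\mathbb R^d$, the *Vietoris–Rips complex* $VR_r(A)$ consists of the subsets of $A$ of diameter at most $r$. The *$k$-dim persistence diagram* $X^k(A)$ is the multiset of birth–death pairs of $H_k(VR_r(A))$ as $r$ increases. Diagonal points are excluded, and $|X^k(A)|$ counts points with multiplicity.

**Remark 1.** The bottleneck distance between $X^k(A)$ and $X^k(A')$ is at most twice the Hausdorff distance between $A$ and $A'$ [5]. A sufficiently small perturbation therefore cannot decrease $|X^k(A)|$. For upper bounds, we may assume that $A$ is *generic*, meaning that its pairwise distances are distinct.

**Definition 2** ([11, 15]). Let $b,c\in A$ and $r=|b-c|>0$. The *lune* $L(bc)$ is the graph whose vertices are the points of $A$ at distance less than $r$ from both $b$ and $c$. Two vertices are adjacent when their distance is less than $r$. We call the pair $bc$ *split* if $L(bc)$ has at least two components.

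**Lemma 1.** *If $A\subset\mathbb R^3$ is generic, then $|X^2(A)|$ is at most $26$ times the number of split pairs.*

*Proof.* The simplices entering at $r=|b-c|$ are the sets $\{b,c\}\cup\sigma$, where $\sigma$ is a possibly empty clique of $L(bc)$. Identifying the lune with its clique complex gives
$$H_k(VR_r,VR_{<r})\cong \widetilde H_{k-2}(L(bc)).\tag{1}$$
By the exact sequence of the pair, the dimension of this space bounds the number of $k$-dim births at $r$. Points in different components of the lune are at least $r$ apart and lie in a ball of radius $r$. By volume, there are at most $27$ components. ∎

## 3. Cardinality Properties for 2-dim Diagrams

**Theorem 1** (Cardinality Theorem). *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every set $A$ of $n$ points in $\mathbb R^3$ satisfies*
$$|X^2(A)|\le C_\varepsilon n^{1+\varepsilon}.$$

The split pairs will be divided into bipartite graphs between small clusters $B$ and $C$. In such a graph, the edges at a vertex of $B$ form a *row*, and the edges at a vertex of $C$ form a *column*.

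We first order a large part of each cluster compatibly with distance. A linearly ordered point set is *$D$-ordered* if $|y-y'|\le D|x-z|$ whenever $x\le y\le y'\le z$. The next lemma and its proof are a form of the Ramsey partitions of Mendel and Naor [13], which build on [4].

**Lemma 2.** *For every finite $S\subset\mathbb R^3$ and integer $s\ge1$, there is a random $16s$-ordered subset of $S$ that contains each point with probability at least $|S|^{-1/s}$.*

*Proof.* Choose integers $k_0<k_1$ such that $2^{k_0+1}$ is less than every nonzero distance in $S$ and $2^{k_1}\ge\operatorname{diam}S$. For each $k\in[k_0,k_1]$, independently choose a uniform permutation of $S$ and a uniform $j\in\{1,\dots,s\}$. Put $h_k=2^k/(2s)$ and $R_k=2^k+(2j-1)h_k$. The *$k$-color* of $x$ is the first point of the permutation within distance $R_k$ of $x$.

Keep $x$ if, for every $k$, the first point within $R_k+h_k$ of $x$ is within $R_k-h_k$ of $x$. In that case, all points within $h_k$ of $x$ share its $k$-color. Let $m(R)$ count the points within distance $R$ of $x$. By the arithmetic–geometric mean inequality, the condition at $k$ has probability
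$$\frac1s\sum_{j=1}^s\frac{m(2^k+(2j-2)h_k)}{m(2^k+2jh_k)}\ge\left(\frac{m(2^k)}{m(2^{k+1})}\right)^{1/s}.$$
The product over $k$ is at least $|S|^{-1/s}$.

Order the kept points lexicographically by their colors, from $k_1$ down to $k_0$. They have equal $k_1$-colors and distinct $k_0$-colors. If $k$ is the largest index at which $x<z$ differ, then $|x-z|>h_k$. All points from $x$ to $z$ share a $(k+1)$-color, so their distances are at most $2R_{k+1}\le16s\,h_k$. ∎

**Definition 3.** A tuple $(P_0,\dots,P_4)$ of nonempty sets is *$\eta$-lacunary* if there is a unit vector $\xi$ with the following property. For all $p\in P_0$, $q\in P_k$ and $q'\in P_l$ with $0\le k<l\le 4$, we have $q'\ne p$,
$$|q-p|\le\eta|q'-p|,\qquad\text{and}\qquad\left|\frac{q'-p}{|q'-p|}-\xi\right|\le\eta .$$

**Lemma 3.** *Given $D\ge1$ and $0<\eta<1$, there are integers $t,N$ with the following property. Any $K$ disjoint intervals of a finite $D$-ordered set in $\mathbb R^3$ determine a list of at most $NK^5$ $\eta$-lacunary tuples such that:*

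*(i) the five sets of each tuple lie in five different intervals;*

*(ii) if $t$ of the intervals each contain at least $m>0$ points of a set $U$, then some listed tuple has $|U\cap P_k|\ge m/N$ for every $k$.*

*Proof.* Partition the unit sphere into $N$ pieces of diameter at most $\eta/3$. Consider tuples $(J_0,J_1\cap\Gamma,\dots,J_4\cap\Gamma)$, where the $J_k$ are distinct given intervals and $\Gamma$ is the cone over one piece with apex at the first point of $J_0$. List those that are $\eta$-lacunary.

To prove (ii), put $\mu=\eta/(3D^2)$ and choose points $p_1<\dots<p_t$ in the $t$ intervals. Color a triple $i<j<k$ according to whether $|p_i-p_j|/|p_j-p_k|$ is at most $\mu$, at least $1/\mu$, or in between.

Suppose a sequence $q_1<\dots<q_h$ is homogeneous of the third color. Then all distances among $q_1,\dots,q_{h-2}$ are within a factor $\mu^{-2}$ of $|q_{h-1}-q_h|$, so $h$ is bounded by volume. For large $t$, Ramsey's theorem thus gives a homogeneous sequence of length $12N+2$ in one of the first two colors. Reversing the indexing if necessary, assume it is the first color. Renumber its points and intervals as $p_i\in I_i$.

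Set $J_k=I_{3k+2}$ for $0\le k\le4N$. For $p\in J_0$, $q\in J_k$ and $q'\in J_l$ with $k<l$,
$$|q-p|\le D|p_1-p_{3k+3}|\le D\mu|p_{3k+3}-p_{3k+4}|\le\tfrac\eta3|q'-p|.$$
Let $o$ be the first point of $J_0$. For each $k\ge1$, one of the $N$ cones at $o$ contains at least $m/N$ points of $U\cap J_k$. Some four indices share a cone. By the displayed inequality, the unit directions of $q'-p$ and $q'-o$ differ by at most $2\eta/3$. The resulting tuple is therefore $\eta$-lacunary. ∎

**Definition 4.** A bipartite graph on $B,C\subset\mathbb R^3$ is *almost nearest* if, for all $b,b'\in B$, at most one neighbor $c$ of $b$ satisfies $|b'-c|<|b-c|$, and the same holds with $B$ and $C$ exchanged.

A *leveled forest* is a finite forest without isolated vertices, properly two-colored into $B$-vertices and $C$-vertices, with a level in $\{0,\dots,4\}$ assigned to each vertex.

**Lemma 4.** *Fix $\varepsilon,\eta\in(0,1)$ and a leveled forest $F$. Let $G$ be an almost nearest graph with $n$ vertices and at least $n^{1+\varepsilon}$ edges. If $n$ is large enough, there are $\eta$-lacunary tuples $(P_k)$ in $B$ and $(Q_k)$ in $C$, and a graph homomorphism $F\to G$, such that:*

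*(i) $B$-vertices and $C$-vertices of level $k$ map into $P_k$ and $Q_k$, respectively;*

*(ii) if $bc$ is the image of an edge, and $b'\in B$ and $c'\in C$ are images of vertices outside its component, then $|b'-c|\ge|b-c|$ and $|b-c'|\ge|b-c|$.*

*Proof.* Apply Lemma 2 independently to $B$ and $C$ with $s=\lceil4/\varepsilon\rceil$. Some outcome retains at least $n^{1+\varepsilon/2}$ edges. After repeatedly deleting vertices of small degree, we may assume that $B$ and $C$ are $16s$-ordered and that $G$ is nonempty with minimum degree at least $n^{\varepsilon/2}$.

Take $t,N$ from Lemma 3 with $D=16s$, and put $\gamma=\varepsilon/8$. Fix an integer $K\ge8/\gamma$ with $K^\gamma\ge4t$. Set $\kappa=1/(NK^2)$ and $L=\lceil\log_Kn\rceil$. Implied constants in this proof are independent of $n$ and $G$.

*Step 1: subdivision.* Number each of $B$ and $C$ in order, using $L$ digits in base $K$. An *$i$-interval* consists of the points with given first $i$ digits. For $i<L$ it has $K$ children, possibly empty, and we fix the list that Lemma 3 assigns to them.

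Identify the edges of a column with their endpoints in $B$. We define nested partitions of each column into *nodes*, where a node of depth $i$ lies in an $i$-interval. The node of depth $0$ is the whole column.

For a node $U$ of depth $i<L$, a child interval is *heavy* if it contains at least $K^{-2}|U|$ elements of $U$. The node is *rich* if at least $t$ children are heavy. If $U$ is not rich, split it according to the child intervals. If it is rich, choose a listed tuple with $|U\cap P_k|\ge\kappa|U|$ for all $k$. Make each $U\cap P_k$ a node, and split the remainder according to the child intervals. This produces at most $2K$ nodes. Nodes of depth $L$ are singletons.

For an edge $z$, let $U_i(z)$ be its column node of depth $i$. Let $S_i(z)$ be the chosen tuple, with $S_i(z)=\varnothing$ if the node is not rich. Define $V_j(z)$ and $T_j(z)$ in the same way for rows.

*Step 2: rich nodes are frequent.* Choose $z$ uniformly in a column. Call a depth *light* if at that depth $z$ lies in a child interval that is not heavy. Each depth is light with probability at most $1/K$. By Markov's inequality, at most $1/8$ of the column has more than $\gamma L$ light depths.

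Now count the edges of the column with at most $\gamma L$ light depths and at most $\gamma L$ rich depths. Specify the set of depths that are light or rich, and then the successive nodes. At every other depth there are fewer than $t$ choices. The count is thus at most
$$2^L(2K)^{2\gamma L}t^L\le K^{3\gamma L}\le(Kn)^{3\varepsilon/8}<\tfrac18n^{\varepsilon/2}.$$
Hence at least $3/4$ of all edges have at least $\gamma L$ rich column nodes. The same holds for rows.

Call a triple $(z,i,j)$ with $0\le i,j<L$ *rich* if $U_i(z)$ and $V_j(z)$ are both rich. We have shown that at least a fraction $\gamma^2/2$ of all triples are rich.

*Step 3: rows and columns are nearly independent.* The *column block* and *row block* of $(z,i,j)$ are
$$\{z'\in U_i(z):T_j(z')=T_j(z)\}\quad\text{and}\quad\{z'\in V_j(z):S_i(z')=S_i(z)\}.$$
A rich triple is *good* if both blocks have at least $L^{1/3}$ elements, each set of $S_i(z)$ contains at least a fraction $\kappa/2$ of the column block, and each set of $T_j(z)$ contains at least a fraction $\kappa/2$ of the row block. We claim that only a fraction $O(L^{-1/3})$ of all triples are rich but not good.

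By symmetry, it suffices to consider failures of the column block. Fix a column and an index $j$. All edges of the column have the same endpoint in $C$, so $T_j$ takes at most $NK^5+1$ values on them. Fix one value, and let $E$ be the set of edges of the column with that value. For $z$ uniform in the column,
$$M_i=\frac{|E\cap U_i(z)|}{|U_i(z)|}$$
is a martingale in $[0,1]$. In particular, $\sum_i\mathbb E(M_{i+1}-M_i)^2\le1$.

Put $\omega=L^{-1/3}$. Suppose that $z\in E$, that $U_i(z)$ is rich, and that the column block fails. There are three cases.

- $M_i<\omega$. For each $i$, this case has probability at most $\mathbb E[M_i\mathbf 1_{M_i<\omega}]\le\omega$.
- $M_i\ge\omega$ and the block has fewer than $L^{1/3}$ elements. Then $|U_i(z)|<L^{2/3}$. Rich nodes split properly, so for each $z$ this happens at no more than $L^{2/3}$ depths.
- $M_i\ge\omega$ and some $P_k$ contains less than a fraction $\kappa/2$ of the block. Then $M_{i+1}\le M_i/2$ on $U_i\cap P_k$, so $\mathbb E[(M_{i+1}-M_i)^2\mid U_i]\ge\kappa\omega^2/4$. The probabilities of this case sum over $i$ to at most $4/(\kappa\omega^2)$.

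Averaged over $i$, each case has probability $O(L^{-1/3})$. Summing over the values of $T_j$ proves the claim.

*Step 4: sampling the forest.* Group the rich triples by $(i,j,S_i,T_j)$. By Steps 2 and 3, in some group all but a fraction $o(1)$ are good. Let $H$ be its set of edges, and let $(P_k)$ and $(Q_k)$ be its tuples. The column blocks partition $H$, and so do the row blocks. Thus, if an edge is uniform in $H$, a uniform sample from either of its blocks is again uniform in $H$.

Map the components of $F$ independently, as follows. Sample $z_0$ from $H$, then $z_1$ from the column block of $z_0$, then $z_2$ from the row block of $z_1$. Map a chosen root edge to $z_2$. Explore the tree in a fixed order. To map a new edge at an already mapped vertex $v$, take the image of the first mapped edge at $v$. Sample from its row block if $v$ is a $B$-vertex, and from its column block otherwise.

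Every sampled edge is uniform in $H$. Each sample after $z_0$ determines one new vertex. Given the past, that vertex satisfies (i) with probability at least $\kappa/2$, provided the edge whose block is used is good. By induction over the samples, (i) holds with probability at least $(\kappa/2)^{|V(F)|}-o(1)$.

Finally, an edge $bc$ is independent of a vertex $b'$ from another component. For fixed $b'$, each row block has at most one edge with $|b'-c|<|b-c|$. This event therefore has probability at most $L^{-1/3}+o(1)$. The same holds for $c'$, so (ii) fails with probability $o(1)$. Both conclusions hold together with positive probability. ∎

We now exhibit a forest that cannot occur between two small clusters in $\mathbb R^3$.

**Proposition 1.** *There is an absolute constant $\delta_0>0$ with the following property. If $B,C\subset\mathbb R^3$ have diameters at most $\delta_0\operatorname{dist}(B,C)$, then every almost nearest graph on $B,C$ with $n$ vertices has $O_\varepsilon(n^{1+\varepsilon})$ edges.*

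*Proof.* Let $F$ have the following five components.

- An edge $b_*c_*$, with both ends at level $0$.
- For $i=1,2,3$, an edge $b_ic_i$ with both ends at level $2$. The vertex $c_i$ has further neighbors $b_i^-,b_i^+$, and $b_i$ has further neighbors $c_i^-,c_i^+$. The superscripts $-$ and $+$ indicate levels $1$ and $3$.
- A path $b_4^-,\,c_4,\,\hat b,\,\hat c,\,b_4,\,c_4^-$ with levels $1,2,4,4,2,1$.

In addition, attach a leaf of level $0$ to every vertex of positive level. It suffices to show that the conclusion of Lemma 4 is impossible when $\delta_0$ and $\eta$ are small absolute constants. Suppose it holds, and identify vertices with their images. Below, implied constants are absolute, and $u\asymp v$ means that $u/v$ lies between two positive constants.

*Step 1: coordinates.* Write $\rho(b)=|b-b_*|$ and $\rho(c)=|c-c_*|$. The forest is symmetric in $B$ and $C$, so we may assume that the largest value of $\rho$ at level $0$ is attained at a $B$-vertex. Apply a similarity so that $c_*=0$ and $b_*=(0,0,1)$. Then $\rho\le\delta_0$.

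Let $b$ have positive level, and let $c^0$ be its leaf of level $0$. Lemma 4(ii) gives $|b|\ge1$ and $|b-c^0|\le|b_*-c^0|$. Since $\rho(c^0)\le\eta\rho(b)$,
$$0\le|b|^2-1\le2\langle b-b_*,c^0\rangle\le2\eta\rho(b)^2.$$
Also $|b|^2-1=2(\langle b,b_*\rangle-1)+\rho(b)^2$. Therefore
$$1-\langle b,b_*\rangle\asymp\rho(b)^2.\tag{2}$$
Similarly, if $c$ has positive level and leaf $b^0$, then
$$0\le|c|^2-2\langle c,b_*\rangle\le2\langle b^0-b_*,c\rangle,$$
so $|\langle c,b_*\rangle|\le\delta_0\rho(c)$.

The directions $\xi,\zeta$ of the two lacunary tuples are thus within $O(\delta_0+\eta)$ of horizontal. Consider the line through the horizontal projection of $\xi$ and the horizontal line perpendicular to $\zeta$. Choose the first axis to bisect the smaller angle between them. With suitable orientations of the first two axes, $\xi_1\ge0.6$ and $\zeta_2\ge0.6$. Write
$$b=\frac{(x(b),y(b),1)}{w(b)},\qquad c=(\lambda(c),\theta(c),\nu(c)).$$
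At positive levels, Eq. (2) and lacunarity give
$$x(b)\asymp\rho(b),\qquad w(b)-1\asymp\rho(b)^2,\qquad\theta(c)\asymp\rho(c).$$
In particular, $x$ and $\theta$ increase with the level.

For $b,b'$ of different positive levels, and likewise for $c,c'$, let $\Delta$ denote the primed value minus the unprimed value. Define
$$\sigma(b,b')=\frac{\Delta y}{\Delta x},\quad g(b,b')=\frac{\Delta w}{\Delta x},\quad\tau(c,c')=\frac{\Delta\lambda}{\Delta\theta},\quad h(c,c')=\frac{\Delta|c|^2}{2\Delta\theta}.$$
For small $\eta$,
$$g(b,b')\asymp\max\{\rho(b),\rho(b')\},\qquad h(c,c')\asymp\max\{\rho(c),\rho(c')\}.\tag{3}$$
If moreover $bc$ and $b'c'$ are edges in different components, Lemma 4(ii) gives
$$\begin{aligned}0&\le w(b)\big(|b-c'|^2-|b-c|^2\big)+w(b')\big(|b'-c|^2-|b'-c'|^2\big)\\&=2\Delta x\Delta\lambda+2\Delta y\Delta\theta-\Delta w\,\Delta|c|^2\\&=2\Delta x\Delta\theta\,(\sigma+\tau-gh).\end{aligned}\tag{4}$$

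*Step 2: crossing paths.* Consider paths $c^-,b,c^+$ and $b^-,c,b^+$ in different components, with all levels positive. Say that they *cross* if the levels strictly increase along $b^-,b,b^+$ and along $c^-,c,c^+$. Put $\sigma^\pm=\sigma(b,b^\pm)$ and $\tau^\pm=\tau(c,c^\pm)$. Applying Eqs. (3) and (4) to the four pairs of edges yields
$$\sigma^-+\tau^+\ge0,\quad\sigma^++\tau^-\ge0,\quad\sigma^++\tau^+\le E,\quad\sigma^-+\tau^-\le E,$$
where $E=O(\rho(b^+)\rho(c^+))$. The first two left sides have the same sum as the last two, so all four are $O(E)$ in absolute value.

The slope $\sigma(b^-,b^+)$ is a convex combination of $\sigma^-$ and $\sigma^+$, and likewise for $\tau$. Consequently,
$$|\sigma+\tau|=O\big(\rho(b^+)\rho(c^+)\big)\tag{5}$$
whenever $\sigma$ is evaluated at two of $b^-,b,b^+$ and $\tau$ at two of $c^-,c,c^+$.

*Step 3: contradiction.* Put $\sigma_i=\sigma(b_i^-,b_i^+)$ and $\tau_i=\tau(c_i^-,c_i^+)$ for $i\le3$, and let $R=\rho(\hat b)\rho(\hat c)>0$. For distinct $i,j\le3$, the paths $c_j^-,b_j,c_j^+$ and $b_i^-,c_i,b_i^+$ cross. Hence $\sigma_i+\tau_j=O(\eta R)$, and
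$$\sigma_1+\tau_1=(\sigma_1+\tau_2)-(\sigma_3+\tau_2)+(\sigma_3+\tau_1)=O(\eta R).$$
The paths $c_1^-,b_1,c_1^+$ and $b_4^-,c_4,\hat b$ also cross, as do $c_4^-,b_4,\hat c$ and $b_1^-,c_1,b_1^+$. By Eq. (5),
$$\sigma(b_1,\hat b)+\tau_1=O(\eta R),\qquad\sigma_1+\tau(c_1,\hat c)=O(\eta R).$$
It follows that $\sigma(b_1,\hat b)+\tau(c_1,\hat c)=O(\eta R)$. However, Eqs. (3) and (4), applied to the edges $b_1c_1$ and $\hat b\hat c$, bound this sum below by a positive absolute constant times $R$. This is impossible for small $\eta$. ∎

It remains to treat lunes with a component far from both endpoints. For this we use semi-separated pair decompositions.

**Lemma 5** ([1]). *Fix $\delta>0$, and let $\pi$ map a set $V$ of $n\ge2$ elements to $\mathbb R^3$. There is a family of pairs $(I,J)$ of disjoint nonempty subsets of $V$, with $\sum(|I|+|J|)=O_\delta(n\log n)$, such that any two elements lie on opposite sides of some pair, and every pair satisfies*
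$$\min\{\operatorname{diam}\pi(I),\operatorname{diam}\pi(J)\}\le\delta\operatorname{dist}(\pi(I),\pi(J)).$$

The usual statement has $\pi$ injective. The general case follows by perturbing $\pi$ and passing to a limit, since there are finitely many possible families.

**Proposition 2.** *There is an absolute constant $\delta>0$ with the following property. Let $W,B,C$ be subsets of a generic cloud in $\mathbb R^3$, each of diameter at most $\delta$, with all distances between different sets in $[1-\delta,1+\delta]$. Let $G$ be a bipartite graph on $B,C$ with $n$ vertices. Suppose that, for every edge $t$, the lune $L(t)$ contains a point $a_t\in W$ and has no edge between $W$ and $B\cup C$. Then $G$ has $O(n\log n)$ edges.*

*Proof.* Write $f(p,q)=|p-q|^2$. For an edge $t=bc$, put
$$\ell_t=f(b,c),\qquad p_t=\ell_t-f(a_t,b)>0,\qquad q_t=\ell_t-f(a_t,c)>0.$$
Fix $a^\circ\in W$, $b^\circ\in B$, $c^\circ\in C$, and a unit normal $\nu$ to their plane. Define
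$$\Phi_B(v)=2\langle v,a^\circ-b^\circ\rangle,\quad\Phi_C(v)=2\langle v,a^\circ-c^\circ\rangle,\quad Z(v)=\langle v,\nu\rangle.$$
The triangle is nearly equilateral, so $|v|\asymp|\Phi_B(v)|+|\Phi_C(v)|+|Z(v)|$. For $a,a'\in W$ and $b\in B$,
$$f(a',b)-f(a,b)=\Phi_B(a'-a)+O(\delta|a'-a|),\tag{6}$$
and likewise for $C$. Until the final count, implied constants are independent of $\delta$.

*Step 1: two edges in a row.* Let $t=bc$ and $s=bc'$ be distinct edges. Then
$$f(a_t,c'),\ f(a_s,c)\ge\max\{\ell_s,\ell_t\}.\tag{7}$$
Indeed, suppose $\ell_s<\ell_t$. Then $c'\in L(t)$, so $f(a_t,c')\ge\ell_t$. If $f(a_s,c)<\ell_t$, then $a_s$ would be a neighbor of $c'$ in $L(t)$, which is excluded.

For $\alpha=a_s-a_t$ and $\gamma=c'-c$, we obtain
$$2\langle\alpha,\gamma\rangle=f(a_t,c')+f(a_s,c)-f(a_t,c)-f(a_s,c')\ge|\ell_s-\ell_t|+q_s+q_t.$$
Each of the first two values of $f$ exceeds each of the last two. All four such differences therefore lie in $[0,2\langle\alpha,\gamma\rangle]$. Moreover, up to errors $O(\delta|\gamma|)$,
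$$f(a_t,c')-f(a_t,c)=-\Phi_C(\gamma),\qquad \ell_s-\ell_t=\Phi_B(\gamma)-\Phi_C(\gamma).$$
Since $|\alpha|\le\delta$, it follows that $\gamma/|\gamma|=\pm\nu+O(\delta)$.

Say that $s$ is *above* $t$ if the sign is positive. In that case, $|\gamma|\le\delta$ and Eq. (6) give
$$Z(\alpha)\ge-O(\delta|\alpha|),\qquad|\Phi_C(\alpha)|+|\ell_s-\ell_t|+q_s+q_t=O(\delta|\alpha|).\tag{8}$$
Columns are ordered in the same way. Eqs. (7) and (8) hold for them with $B,C$ and $p,q$ exchanged.

*Step 2: corners.* Let $t=bc$, $s=bc'$ and $u=b'c$, where $s,u$ are both above $t$ or both below $t$. Then $\langle b'-b,c'-c\rangle>0$. If $\ell_u<\ell_t$, then
$$f(b',c')=\ell_s+\ell_u-\ell_t-2\langle b'-b,c'-c\rangle<\ell_s.$$
Thus $b'\in L(s)$. Together with Eq. (7) for the column, this gives
$$f(a_s,b')\ge\ell_s,\qquad2\langle a_u-a_s,b'-b\rangle\ge p_u+p_s>0.\tag{9}$$
Symmetrically, if $\ell_s<\ell_t$, then
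$$f(a_u,c')\ge\ell_u,\qquad2\langle a_s-a_u,c'-c\rangle\ge q_u+q_s>0.\tag{10}$$

The edges $s$ and $u$ cannot both be shorter than $t$. If they were, Eqs. (9) and (10) would show that $v=a_u-a_s$ is nonzero and satisfies $Z(v)=O(\delta|v|)$. Evaluating Eq. (6) at $b,b',c,c'$ would also give, up to errors $O(\delta|v|)$,
$$0\le\Phi_B(v)\le\ell_u-\ell_s,\qquad0\le-\Phi_C(v)\le\ell_s-\ell_u.$$
Adding these shows that all three coordinates of $v$ are $O(\delta|v|)$, a contradiction for small $\delta$.

Discard the shortest edge at each vertex. For every remaining edge, the shorter edges of its original row lie on one side of it, and those of its original column lie on the other. This divides the remaining edges into two types, which are exchanged by reversing $\nu$. Treating the types separately, we may assume that *lengths increase upward in rows and downward in columns*.

*Step 3: an excluded path.* For each nonisolated vertex $x$, let $e(x)$ be its longest edge, and put $\pi(x)=a_{e(x)}$. Call an edge *inner* if it is not of the form $e(x)$. Let $t=bc$, $u=b'c$ and $s=b'c'$ be inner edges, with $u$ above $t$ and $s$ above $u$. We claim that
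$$|\pi(c)-\pi(c')|>\delta|\pi(b)-\pi(c)|,\qquad|\pi(b)-\pi(b')|>\delta|\pi(b')-\pi(c')|.\tag{11}$$
Exchanging $B,C$ and reversing $\nu$ exchanges the two assertions, so suppose the first one fails. Set
$$v_1=a_t-\pi(c),\quad v_2=\pi(b)-a_t,\quad v_3=a_u-\pi(b),\quad v_4=\pi(c')-a_u,$$
and let $\Lambda=\max_i|v_i|$. Write $\approx$ and $\gtrsim$ for equality and inequality up to an additive error $O(\delta\Lambda)$. By assumption, $\sum_iv_i\approx0$. Steps 1 and 2 give the following.

- Eq. (8) for $e(c),t$ gives $Z(v_1)\gtrsim0$, $\Phi_B(v_1)\approx0$ and $\ell_{e(c)}\approx\ell_t$.
- Eq. (8) for $t,e(b)$ gives $Z(v_2)\gtrsim0$, $\Phi_C(v_2)\approx0$, $q_t\approx0$ and $\ell_{e(b)}\approx\ell_t$.
- Eq. (8) for $t,u$ gives $\Phi_B(v_2+v_3)\approx0$, $p_t\approx0$ and $\ell_u\approx\ell_t$.
- Eq. (9) at the corner $t$, with neighbors $e(b)$ and $u$, gives $v_3\ne0$, $Z(v_3)\gtrsim0$ and $p_{e(b)}\approx0$.
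- Eq. (10) at the corner $s$, with neighbors $u$ and $e(c')$, gives $Z(v_4)\gtrsim0$ and $q_u\approx0$. It also gives $f(\pi(c'),c)\ge\ell_{e(c')}>f(a_u,c)$, so $\Phi_C(v_4)\gtrsim0$.

By Eq. (6), we now have
$$\Phi_B(v_2)\approx p_t-p_{e(b)}\approx0,\quad\Phi_C(v_2+v_3)\approx q_t-q_u\approx0,\quad\Phi_C(v_1)\approx q_{e(c)}-q_t\gtrsim0.$$
Thus $Z(v_i)\gtrsim0$ and $\Phi_C(v_i)\gtrsim0$ for all $i$, while $\Phi_B(v_i)\approx0$ for $i\le3$. Since $\sum_iv_i\approx0$, every coordinate of every $v_i$ is $O(\delta\Lambda)$. For small $\delta$ this forces $\Lambda=0$, contradicting $v_3\neq0$.

*Step 4: counting.* Apply Lemma 5 to $\pi$. For one of its pairs $(I,J)$, consider the inner edges between $B\cap I$ and $C\cap J$. By Eq. (11), they contain no path of the kind in Step 3. Each is therefore lowest in its column or highest in its row among these edges, so there are at most $|I|+|J|$ of them. The same holds with $I,J$ exchanged. Summing gives $O(n\log n)$ inner edges, and only $O(n)$ edges were set aside. ∎

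*Proof of Theorem 1.* By Remark 1 and Lemma 1, it suffices to count the split pairs of a generic cloud.

We first show that the split pairs at a point occur at boundedly many scales. Let $b=0$ and $|c|=1$. Suppose $A$ contains $c'=su$, where $0<s\le1/2$, $|u|=1$ and $|u-c|\le1/4$. Then $c'\in L(bc)$. Every $x\in L(bc)$ has $|x|<1$ and $2\langle x,c\rangle>|x|^2$, so
$$|x-c'|^2<(1-s)|x|^2+s/2+s^2<1.$$
Hence $c'$ is adjacent to all other vertices of the lune, and $bc$ is not split.

Cover the unit sphere by $O(1)$ sets of diameter $1/4$. Split pairs at $b$ with directions in the same set have lengths within a factor of two. Therefore the lengths of the split pairs at $b$ meet only $O(1)$ intervals $[2^k,2^{k+1})$.

Let $\delta'=\min\{\delta_0,\delta\}/10$, and for each $k$ fix a grid of cubes of diameter $\delta'2^k$. Orient the split pairs arbitrarily. Classify each one by its value of $k$ and the ordered pair of cubes containing its endpoints. Every point is an endpoint in only $O(1)$ classes.

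Fix a class, and let $B$ and $C$ be its sets of first and second endpoints. For a pair $bc$ in the class, each of $B\cap L(bc)$ and $C\cap L(bc)$ is a clique.

First consider the pairs whose lunes have no edge between $B$ and $C$. They form an almost nearest graph. Indeed, suppose $b'$ is closer than $b$ to two neighbors $c,c'$ of $b$, where $|b-c'|<|b-c|$. Then $b'$ and $c'$ are adjacent vertices of $L(bc)$, a contradiction. The symmetric condition follows in the same way. Proposition 1 bounds the number of these pairs by $O_\varepsilon((|B|+|C|)^{1+\varepsilon})$.

For each remaining pair $t=bc$, the two cliques are nonempty and lie in one component of the lune. Choose $a_t$ in another component. With $r=|b-c|$, the point $a_t$ is at distance at least $r$ from both cliques. Hence $|a_t-b|$ and $|a_t-c|$ lie in $[(1-\delta')r,r)$.

Divide these pairs into $O(1)$ subclasses according to the cube containing $a_t$, and let $W$ be the set of chosen points in one subclass. For each pair $t$ of the subclass, $W\cap L(t)$ is a clique containing $a_t$, so it has no edge to $B\cup C$ in $L(t)$. After rescaling, Proposition 2 applies.

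Each class thus has $O_\varepsilon((|B|+|C|)^{1+\varepsilon})$ pairs. The numbers $|B|+|C|$ are at most $n$ and sum to $O(n)$, which completes the proof. ∎

## 4. Classification of Growth Rates

Let $N_{k,d}(n)$ be the largest value of $|X^k(A)|$ over sets of at most $n$ points in $\mathbb R^d$. The next result shows that neither dimension in Theorem 1 can be increased.

**Theorem 2.** *Let $d\ge2$. Then $N_{k,d}(n)=n^{1+o(1)}$ if and only if $k\le1$, or $k=2$ and $d\le3$. Moreover, $N_{2,d}(n)=\Omega(n^{4/3})$ for $d\ge4$, and $N_{k,d}(n)=\Omega(n^2)$ for $k\ge3$.*

*Proof.* Distant copies of a regular $(2k+2)$-gon give $N_{k,d}(n)=\Omega(n)$. The upper bound for $k=0$ is immediate.

For $k=1$ the linear upper bound is known [14], and it also follows from Eq. (1). In a generic cloud, 1-dim births occur only at pairs with empty lune. Two such pairs at one point make an angle greater than $60^\circ$, so there are $O_d(n)$ of them. Theorem 1 covers $k=2$ and $d\le3$. For the other cases we use $|X^k(A)|\ge\beta_k(VR_1(A))$.

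*The case $k=2$, $d\ge4$.* We start from the standard point–line configuration [7]. Take the integer points $(x,y)\in[1,q]\times[1,2q^2]$ and the lines $y=mx+h$ with integer $(m,h)\in[1,q]\times[1,q^2]$. These $n=3q^3$ objects have $q^4$ incidences. For small $s>0$, represent the points and lines in $\mathbb R^4$ by
$$b=\Big(sx,\ \frac{s^3xy}{\sqrt2},\ s^2y,\ 1-\frac{s^2x^2}2-\frac{s^4(x^4+2)}8\Big),$$
$$c=\Big(-s^3mh,\ \sqrt2\,sm,\ s^2h,\ s^2m^2+\frac{s^4m^4}2\Big).$$
Direct expansion gives
$$|b-c|^2=1+s^4\Big((y-mx-h)^2-\frac12\Big)+O_q(s^6).$$
For small $s$, the two resulting clusters $B,C$ span simplices of $VR_1$, and the edges between them are exactly the incidences.

Two lines share at most one point, so $VR_1=K_B\cup K_C$. Here $K_B$ consists of the two full simplices together with all faces having exactly one vertex in $B$, and $K_C$ is defined symmetrically. The intersection $K_B\cap K_C$ consists of the two simplices joined by $q^4$ edges, so its first Betti number is $q^4-1$.

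In $K_B$, all edges from a given $b$ to $C$ are homologous relative to the two simplices. Thus $\beta_1(K_B)\le|B|$, and likewise $\beta_1(K_C)\le|C|$. The Mayer–Vietoris sequence gives
$$\beta_2(VR_1)\ge q^4-1-3q^3=\Omega(n^{4/3}).$$

*The case $k\ge3$.* We use a standard join construction; compare [9]. For small $s$, the planar points $(is,\pm1/2)$ with $1\le i\le q$ span, at scale $1$, two simplices joined by $q$ disjoint edges. This complex has $\beta_1=q-1$.

Add a copy rotated by $90^\circ$. Then add $k-3$ pairs $\pm(1/2+s)e_j$, where the unit vectors $e_j$ span distinct lines other than the axes. For small $s$, points of different groups are at distance less than $1$. The complex is therefore the join of the two copies with $k-3$ zero-spheres. It has $4q+2k-6$ vertices and $\beta_k=(q-1)^2$. ∎

Theorem 1 also improves the bounds on all higher Betti numbers in three dimensions.

**Corollary 1.** *For $k\ge2$, every Vietoris–Rips complex of $n$ points in $\mathbb R^3$ has $\beta_k=O_{k,\varepsilon}(n^{k-1+\varepsilon})$. The exponent $k-1$ is optimal for $k=2$ and $k=3$.*

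*Proof.* The case $k=2$ follows from Theorem 1. By Mayer–Vietoris, deleting a vertex decreases $\beta_k$ by at most $\beta_{k-1}$ of its link [9]. The link is the Vietoris–Rips complex of a subset, so induction on $k$ gives the bound. The examples in Theorem 2 show optimality. ∎

## 5. Conclusions

The components, holes and voids of any $n$ points in $\mathbb R^3$ together contribute at most $n^{1+o(1)}$ points to the Vietoris–Rips persistence diagrams. For a cardinality-based comparison such as the $d_p^c$ distance, the number of features to be matched is thus almost proportional to the number of atoms, whatever the noise or sparsity. This distinguishes Vietoris–Rips diagrams from Čech diagrams, which can be quadratic in the same dimension. The property is lost for voids in $\mathbb R^4$, and for 3-dim features already in the plane.

The theorem determines an exponent, and the constant $C_\varepsilon$ supplied by the proof is too large for numerical use. Whether $N_{2,3}(n)=O(n)$ remains open, as does the exponent of $N_{2,4}(n)$.
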